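# Natural Actor-Critic with a Moving-Average Fisher Matrix Converges at Every Step-Size Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-loop natural actor-critic (NAC) algorithm can estimate its Fisher information matrix by a moving average. Existing analyses of this design make the average track the current matrix. They need a slow actor, together with damping or a non-degenerate Fisher matrix. We ask what happens when the actor is too fast to be tracked. For tabular softmax policies, we prove that tracking is unnecessary. With no damping and arbitrary ratios between the critic, actor and Fisher step sizes $\alpha,\beta,\zeta$, the last iterate of the noise-free algorithm converges to the global optimum at rate $O(1/T)$, with a polynomial constant. We also find its exact asymptotic linear rate. Up to one iteration, the time constant is $1/(\beta\Delta)+1/\zeta$, where $\Delta$ is the action gap. The relative error of the Fisher estimate does not vanish and can be arbitrarily large. A variant with sampled states and transitions finds an $\epsilon$-optimal policy from $\tilde O(\epsilon^{-2})$ samples, again at every ratio.

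## 1 Introduction

NAC methods multiply the policy gradient by the inverse of the Fisher information matrix $F(\theta)$ (Kakade, 2001; Peters & Schaal, 2008). A double-loop method estimates this matrix afresh for each policy. The paper *Finite Sample Analysis for Single-Loop Single-Timescale Natural Actor-Critic Algorithm*, cited below as FSA, instead keeps a moving average $F_t$ with step size $\zeta_t$. This step size is proportional to the actor step $\beta_t$ and the critic step $\alpha_t$.

FSA bounds the actor, critic and Fisher errors in terms of one another. To solve these inequalities, it inverts $F_t+\lambda I$ and takes $\beta_t/\zeta_t=O(\lambda^3)$ and $\beta_t/\alpha_t=O(\lambda^4)$. The damping adds $O(\lambda)$ to the optimality gap (FSA, Appendices A.5 and A.6). At high accuracy, the guarantee therefore applies only when the actor is far slower than both estimators. This raises a question:

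*Does the moving average have to track the Fisher matrix at all, and what does its memory cost?*

The two extreme cases suggest opposite answers. For softmax policies, $\zeta=1$ gives natural policy gradient (NPG), which needs $O(1/\epsilon)$ iterations at any step size (Agarwal et al., 2021). The choice $\zeta=0$ freezes the preconditioner and gives ordinary policy gradient with a separate step size for each state. Softmax policy gradient can need a number of iterations doubly exponential in the horizon (Li et al., 2021).

Perturbation arguments are of little help between these extremes. The matrix $F(\theta_t)$ tends to zero as the policy becomes deterministic, so a small absolute error says nothing about the update direction. Old Fisher matrices also couple the actions. When a formerly popular action loses probability, it can pull an optimal action down with it. We show that this effect wears off in polynomial time.

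### 1.1 Contribution

- We prove global convergence of tabular NAC with an undamped moving-average Fisher matrix for all step-size ratios (Theorem 1). The bound has one term for each of the three updates and no error floor. It is polynomial in $\beta/\zeta$, and at least linear growth in this ratio is unavoidable (Proposition 1).
- We determine the exact linear rate and the limiting relative error of the Fisher estimate (Theorem 2). No actor step size gives asymptotic convergence faster than $(1-\zeta)^t$.
- We obtain a last-iterate sample complexity of $\tilde O(\epsilon^{-2})$ for a sampled variant (Theorem 3).
- The proof never bounds $F_t-F(\theta_t)$. An average of softmax Fisher matrices is a graph Laplacian. We use its minimum principle to show that, in the long run, probabilities decay strictly more slowly than the average forgets.

## 2 Related Work

Moving averages of the Fisher matrix are standard in practice (Martens & Grosse, 2015; Wu et al., 2017). FSA analyzes one by extending the small-gain method of Olshevsky & Gharesifard (2022). The closest later work is by Abdi et al. (2026a,b), who obtain $O(\epsilon^{-3})$ sample complexity through a tracking bound. They use a small actor step and assume that both $F(\theta)$ and its running estimate are uniformly positive definite. This assumption fails for softmax policies. Both analyses allow general policy classes, while ours is tabular.

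With the exact Fisher matrix, Agarwal et al. (2021) proved the $O(1/T)$ rate, and Liu et al. (2025) extended it to a one-step temporal difference critic. Khodadadian et al. (2021) and Liu et al. (2024) identified the asymptotic contraction factor $e^{-\beta\Delta}$. Sample complexity of order $\epsilon^{-2}$ is known for other single-loop actor-critic methods (Kumar et al., 2026; Hamza & Chen, 2026). Theorem 3 shows that this order is compatible with an undamped moving average at any ratio.

| Fisher matrix | paper | regularity | step sizes | complexity |
|---|---|---|---|---|
| exact | Agarwal et al. (2021); Liu et al. (2025) | tabular | any actor step | $O(\epsilon^{-1})$ iterations |
| fresh batch | Xu et al. (2020) | damping | small actor step | $\tilde O(\epsilon^{-3})$ samples |
| moving average | FSA | damping, with bias $O(\lambda)$ | small ratios | $O(\epsilon^{-4})$ samples |
| moving average | Abdi et al. (2026a,b) | non-degeneracy | small actor step | $O(\epsilon^{-3})$ samples |
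| moving average | **this work** | tabular | **any ratios** | $O(\epsilon^{-1})$ iterations; $\tilde O(\epsilon^{-2})$ samples for a variant |

Table 1: Global guarantees, grouped by how the Fisher matrix is obtained.

Several ingredients are borrowed. The summation behind Lemma 3 is a form of the least-squares view of online natural gradient (Ollivier, 2018; Puiu, 2022). The monotone critic argument comes from modified policy iteration (Puterman & Shin, 1978) and is also used by Liu et al. (2025). Its sampled version follows Sidford et al. (2018). We also reprove a comparison of KL and Hellinger-type distances (see Birgé & Massart, 1998) and the one-sided Hardy–Littlewood maximal inequality.

## 3 Preliminaries

Consider an MDP with a finite state space $\mathcal S$, $k\ge2$ actions, transition kernel $P$, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. Let $H=1/(1-\gamma)$. We write $V^\pi,Q^\pi$ for the value functions of $\pi$ and $V^*,Q^*$ for the optimal ones.

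The policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. Its discounted state distribution is $d_\theta(s)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb P(s_j=s)$. With $\psi=\nabla_\theta\log\pi_\theta(a|s)$, define $F(\theta)=\mathbb E[\psi\psi^T]$ and $g(\theta,Q)=\mathbb E[Q(s,a)\psi]$, where $s\sim d_\theta$ and $a\sim\pi_\theta(\cdot|s)$.

Put $L(p)=\operatorname{diag}(p)-pp^T$. The matrix $F(\theta)$ is block diagonal, and the blocks at state $s$ are

$$F(\theta)_s=d_\theta(s)L(\pi_\theta(\cdot|s)),\qquad g(\theta,Q)_s=d_\theta(s)L(\pi_\theta(\cdot|s))Q(s,\cdot).\tag{1}$$

We abbreviate $\pi_t=\pi_{\theta_t}$ and $d_t=d_{\theta_t}$. The critic $Q_t$ defines a value, an advantage and a Bellman residual:

$$V_t(s)=\langle\pi_t(\cdot|s),Q_t(s,\cdot)\rangle,\qquad A_t(s,a)=Q_t(s,a)-V_t(s),\qquad R_t=r+\gamma PV_t-Q_t .$$

---

**Algorithm 1** Single-loop NAC with an undamped moving-average Fisher matrix

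Set $\theta_1=0$, $Q_1=0$ and $F_0=F(\theta_1)$. For $t=1,2,\dots$:

1. Fisher update: $F_t=(1-\zeta_t)F_{t-1}+\zeta_tF(\theta_t)$.
2. Actor update: $\theta_{t+1}=\theta_t+\beta_tF_t^\dagger g(\theta_t,Q_t)$, where $\dagger$ is the pseudoinverse.
3. Critic update: $Q_{t+1}=Q_t+\alpha_tR_t$.

---

**Remark 1.** Algorithm 1 is the recursion of FSA with $\lambda=0$, with samples replaced by expectations, and with a tabular critic that updates every pair. This separates the effect of memory from that of noise. Appendix B treats sampled states and transitions.

## 4 Main Results

### 4.1 Assumptions

**Assumption 1** (State coverage). *There is $\mu>0$ such that $d_\theta(s)\ge\mu$ for all $\theta$ and $s$.*

This holds with $\mu=(1-\gamma)\min_s\rho(s)$ when $\rho$ has full support. Action probabilities may be arbitrarily small.

**Assumption 2** (Single timescale). *The step sizes are $\alpha_t=c_1h_t$, $\beta_t=c_2h_t$ and $\zeta_t=c_3h_t$, where $c_1,c_2,c_3>0$, the sequence $h_t>0$ is non-increasing, $\alpha_1\le1$ and $\zeta_1\le1/2$.*

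The ratio $\kappa=\beta_t/\zeta_t$ is arbitrary, and so is $\beta_t/\alpha_t$.

### 4.2 Finite-Time Convergence

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T\ge1$,*

$$\|V^*-V^{\pi_T}\|_\infty\le\frac{H^2}{\sum_{t=1}^T\alpha_t}+\frac{H\log k}{\sum_{t=1}^T\beta_t}+\frac{H^2\,\Gamma}{\sum_{t=1}^T\zeta_t},$$

*where*

$$\Gamma=Ck^4B^7+\frac{3\kappa|\mathcal S|H^3}{\mu^2},\qquad B=2+\kappa H+\log\frac1{\mu\zeta_T}.$$

Constant step sizes give an $O(1/T)$ rate. The schedule $h_t=1/\sqrt t$ of FSA gives $\tilde O(T^{-1/2})$. For $\alpha_t=1$, the first two terms are the usual bound for NPG with the exact Fisher matrix. The third term bounds the cost of memory.

The next result gives this cost exactly in the long run. Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$. Suppose that some gap is positive, and let $\Delta_{\min}$ be the smallest positive gap.

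**Theorem 2.** *Let Assumptions 1 and 2 hold with constant step sizes $\alpha,\beta,\zeta$. For $\Delta>0$, let $\nu(\Delta)$ be the unique positive solution of*

$$\nu=\kappa\Delta\,\big(1-(1-\zeta)e^{\nu}\big).$$

*Then*

$$\lim_{t\to\infty}\frac1t\log\mathbb E_{s\sim\rho}\big[V^*(s)-V^{\pi_t}(s)\big]=-\nu(\Delta_{\min}),\qquad \frac1{\beta\Delta}+\frac1\zeta-1\le\frac1{\nu(\Delta)}\le\frac1{\beta\Delta}+\frac1\zeta .$$

*Moreover, every pair with $\Delta=\Delta(s,a)>0$ satisfies*

$$\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}\to e^{-\nu(\Delta)},\qquad \frac{[F_t]_{sa,sa}}{[F(\theta_t)]_{sa,sa}}\to\frac{\beta\Delta}{\nu(\Delta)}\ge1+(1-\zeta)\kappa\Delta .$$

Thus the memory length $1/\zeta$ adds to the time constant $1/(\beta\Delta)$ of exact NPG. The estimate stays wrong by a factor that grows linearly with $\kappa$, and the policy converges regardless.

A very fast actor does cause a longer transient.

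**Proposition 1.** *There is an MDP with three states and two actions, satisfying Assumption 1, with the following property. For constant step sizes with $\alpha=1$, $\zeta\le1/2$ and $e^{\beta/4}\ge10\kappa$, we have $\|V^*-V^{\pi_t}\|_\infty\ge4$ for all $t\le\kappa/8$.*

Our sampled variant, Algorithm 2 in Appendix B, draws one state and one transition per iteration. It sums over the actions at the sampled state, and its critic reuses stored transitions.

**Theorem 3.** *Let Assumption 1 hold, and fix any $c_1,c_2,c_3>0$. Run Algorithm 2 with $(\alpha,\beta,\zeta)=(c_1,c_2,c_3)/\sqrt T$. If $\delta\in(0,1)$ and $T\ge T_0\log^2(2/\delta)$, then with probability at least $1-\delta$,*

$$\|V^*-V^{\pi_T}\|_\infty=O\left(\frac{\log^7T+\sqrt{\log(1/\delta)}}{\sqrt T}\right).$$

*Here $T_0$ and the implicit constant depend only on $|\mathcal S|,k,H,\mu,c_1,c_2,c_3$.*

## 5 Proof Sketch

This section states the main lemmas. Appendix A contains their proofs.

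Fix a state $s$ and drop it from the notation. Set $\theta_0=0$, $q_0=0$ and $w_0=d_1(s)$. For $t\ge1$, set

$$q_t=\kappa Q_t(s,\cdot),\qquad w_t=\frac{\zeta_td_t(s)}{\prod_{u=1}^t(1-\zeta_u)} .$$

The actor and Fisher updates combine into

$$G_t(\theta_{t+1}-\theta_t)=w_tL(\pi_t)q_t,\qquad G_t=\sum_{u=0}^tw_uL(\pi_u),\qquad t\ge0.\tag{2}$$

Define

$$W_t=\sum_{u=0}^tw_u,\qquad \eta_t=\frac{w_t}{W_t},\qquad \tau_t=\log W_t,\qquad \bar q_t=\langle\pi_t,q_t\rangle .$$

Here $\eta_t$ is the effective forgetting rate at this state, and $\tau_t$ measures time in memory lengths.

### 5.1 Analysis of Actor Update

A stale preconditioner need not rank the actions correctly. It still improves the policy against the current critic, at any step size.

**Lemma 1** (Improvement). *For arbitrary vectors $q_t$, recursion (2) satisfies*

$$I_t:=\langle\pi_{t+1}-\pi_t,q_t\rangle\ge\|\pi_{t+1}-\pi_t\|_1^2,\qquad \|\log\pi_{t+1}-\log\pi_t\|_\infty\le\max q_t-\min q_t .$$

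### 5.2 Analysis of Critic Update

**Lemma 2** (Monotonicity). *For all $t\ge1$, we have $R_t\ge0$, $\;0\le Q_t\le Q_{t+1}\le H$, $\;V_t\le V_{t+1}$ and $V_t\le V^{\pi_t}$.*

The rest of the one-state analysis uses only (2), the uniform initial policy, and the following conditions for $1\le t\le T$:

$$0=q_0\le q_1\le\dots\le q_T\le K,\qquad B\ge\max\{2,K\},\qquad \eta_t\ge e^{-B},\qquad \tau_t-\tau_{t-1}\le B.\tag{3}$$

Algorithm 1 satisfies them with $K=\kappa H$ and the $B$ of Theorem 1. Lemmas 3–8 assume (2) and (3), with all times in $\{0,\dots,T\}$.

### 5.3 Analysis of the Fisher Information Estimator

For $u\le t$, define

$$D(u,t)=\mathrm{KL}(\pi_u\|\pi_t),\qquad \Phi(u,t)=\max_a\log\frac{\pi_u(a)}{\pi_t(a)},$$

$$N(u,t)=\tau_t-\tau_u+B,\qquad E(u,t)=\bar q_t-\bar q_u .$$

The first step writes the current log-probability as an average of past NPG steps of size $\kappa$, minus a KL correction.

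**Lemma 3** (Averaging identity). *Let $t\ge1$, let $a$ be any action, and let $p(u)\propto w_u\pi_u(a)$ on $0\le u<t$. Then*

$$\log\pi_t(a)=\mathbb E_{u\sim p}\big[\log\pi_u(a)+q_u(a)-\bar q_u-D(u,t)\big].\tag{4}$$

*If $p$ is instead normalized on $v\le u<t$ and $a$ attains $\Phi(v,t)$, then (4) holds with "$\ge$".*

Call $[u,t]$ *quiet* if $300N(u,t)^2E(u,t)\le1$. On such intervals the correction is controlled by the gain in value.

**Lemma 4** (Quiet intervals). *If $[u,t]$ is quiet, then $D(u,t)\le300N(u,t)^2E(u,t)$ and $\Phi(u,t)\le\tau_t-\tau_u+3B$.*

Old times can still dominate (4) if $\pi_u(a)$ decays as fast as $w_u$ grows. The central lemma excludes this with a polynomial margin.

**Lemma 5** (Speed limit). *Let $n=110kB^2$ and $\chi=B/(2n)$. For all $u\le t$,*

$$\Phi(u,t)\le(1-\chi)(\tau_t-\tau_u)+5B+6000Bn^2E(u,t).$$

The total gain in value is at most $K$. Together, the three lemmas therefore give a regret bound that does not grow with time.

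**Lemma 6** (Regret). *For every action $a$,*

$$\sum_{t=1}^T\eta_t\big(q_t(a)-\bar q_t\big)\le\log k+CKk^4B^7 .$$

### 5.4 Combining the Three Updates

Lemma 2 and the Bellman equation give

$$\|V^*-V_T\|_\infty\sum_{t=1}^T\zeta_t\le H\max_{s,a}\sum_{t=1}^T\zeta_t\big(A_t(s,a)+R_t(s,a)\big).\tag{5}$$

The residuals telescope through the critic update. Lemma 6 bounds the advantages once we replace $\eta_t$ by $\zeta_t$, which we do by summation by parts. No error is bounded in terms of itself, so no small-gain condition arises.

## 6 Conclusion

For tabular softmax policies, a moving-average Fisher matrix preserves the global convergence of NAC at every step-size ratio and without damping. The estimate need not become accurate. Its asymptotic cost is the addition of its memory length to the time constant.

**Future Work.** The exponents in $\Gamma$ are not optimized, and there is a polynomial gap between Theorem 1 and Proposition 1. We do not know whether $\Gamma$ can be made logarithmic in $k$ and $|\mathcal S|$. Our proof also does not cover function approximation or rank-one estimates from a single sampled action, since both lose the Laplacian structure.

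# A Proof of Main Results

## A.1 Reformulation and Actor Update

By (1), the block of $F_t$ at $s$ is $\prod_{u=1}^t(1-\zeta_u)\,G_t$. Put $\Lambda_t(a,b)=\sum_{u\le t}w_u\pi_u(a)\pi_u(b)>0$. For any vectors $x$ and $f$,

$$(G_tx)_a=\sum_b\Lambda_t(a,b)(x_a-x_b),\qquad f^TG_tx=\frac12\sum_{a,b}\Lambda_t(a,b)(f_a-f_b)(x_a-x_b).\tag{6}$$

The kernel of $G_t$ therefore consists of the constant vectors. The vector $L(\pi_t)q_t$ is orthogonal to them, which proves (2) for $t\ge1$. At $t=0$, both sides of (2) vanish.

Write $f_t=\pi_{t+1}/\pi_t$ and $x_t=\log f_t$. Since $x_t$ differs from $\theta_{t+1}-\theta_t$ by a constant vector, $G_tx_t=w_tL(\pi_t)q_t$.

**Proof of Lemma 1.** We have $f_t^TL(\pi_t)q_t=I_t$. Hence (6) gives

$$2I_t=\sum_{a,b}J_t(a,b),\qquad J_t(a,b):=\frac{\Lambda_t(a,b)}{w_t}\big(f_t(a)-f_t(b)\big)\big(x_t(a)-x_t(b)\big)\ge0.\tag{7}$$

Using $\Lambda_t(a,b)\ge w_t\pi_t(a)\pi_t(b)$ and Pinsker's inequality,

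$$I_t\ge f_t^TL(\pi_t)x_t=\mathrm{KL}(\pi_{t+1}\|\pi_t)+\mathrm{KL}(\pi_t\|\pi_{t+1})\ge\|\pi_{t+1}-\pi_t\|_1^2 .$$

If $a$ maximizes $x_t$, the same lower bound on $\Lambda_t$ in row $a$ gives $x_t(a)-\langle\pi_t,x_t\rangle\le q_t(a)-\bar q_t$. The reverse inequality holds at a minimizer. So $\max x_t-\min x_t\le\max q_t-\min q_t$. The second claim follows because $\min x_t\le0\le\max x_t$. $\square$

## A.2 Analysis of Critic Update

**Proof of Lemma 2.** Initially $Q_1=0$ and $R_1=r\ge0$. Suppose that $R_t\ge0$ and $0\le Q_t\le H$. The update satisfies $0\le Q_{t+1}-Q_t\le R_t$, so

$$Q_t\le Q_{t+1}\le r+\gamma PV_t\le H .$$

At each state, Lemma 1 gives $V_{t+1}\ge\langle\pi_{t+1},Q_t\rangle\ge V_t$. Hence $R_{t+1}\ge\gamma P(V_{t+1}-V_t)\ge0$, which completes the induction.

The inequality $R_t\ge0$ says that the Bellman operator of $\pi_t$ does not decrease $Q_t$. Iterating that operator gives $Q_t\le Q^{\pi_t}$, and so $V_t\le V^{\pi_t}$. $\square$

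To verify the rest of (3), let $\bar d_t=W_t\prod_{u=1}^t(1-\zeta_u)$. Then $\bar d_0=d_1(s)$ and

$$\bar d_t=(1-\zeta_t)\bar d_{t-1}+\zeta_td_t(s)\in[\mu,1].$$

It follows that $\eta_t=\zeta_td_t(s)/\bar d_t\ge\mu\zeta_T$ and $W_t/W_{t-1}\le2/\mu\le1/(\mu\zeta_T)$.

We record some consequences of (2), (3) and Lemma 1. Since $\bar q_{j+1}\ge\bar q_j+I_j$, the sequence $\bar q_t$ is non-decreasing. Moreover,

$$\sum_{j=u}^{t-1}I_j\le E(u,t)\le K,\qquad \|x_t\|_\infty\le K,\qquad \tau_t-\tau_{t-1}=-\log(1-\eta_t)\ge\eta_t .\tag{8}$$

In particular, subintervals of quiet intervals are quiet. Also $0\le D\le\Phi$, and $\Phi$ is subadditive over adjacent intervals. Therefore

$$\Psi(u,t):=\tau_t-\tau_u-\Phi(u,t)$$

is superadditive, and $\Psi(t-1,t)\ge-B$.

## A.3 Analysis for Fisher Information Update

**Proof of Lemma 3.** Set $G_{-1}=0$. Sum (2) over the times $j=v,\dots,t-1$, writing $G_j=G_{v-1}+\sum_{u=v}^jw_uL(\pi_u)$. The parameter increments telescope:

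$$G_{v-1}(\theta_t-\theta_v)+\sum_{u=v}^{t-1}w_uL(\pi_u)(\theta_t-\theta_u-q_u)=0 .$$

Coordinate $a$ of the summand with index $u$ equals

$$w_u\pi_u(a)\big[\log\pi_t(a)-\log\pi_u(a)+D(u,t)-q_u(a)+\bar q_u\big].$$

For $v=0$ this gives (4). If $a$ attains $\Phi(v,t)$, then it minimizes $\theta_t-\theta_v$. By (6), coordinate $a$ of $G_{v-1}(\theta_t-\theta_v)$ is then non-positive, which gives the inequality. $\square$

Lemma 4 rests on two auxiliary estimates. The first bounds $D$ using $\Phi$, and the second bounds $\Phi$ using $D$.

**Lemma 7.** *Let $u<t$, $N=N(u,t)$ and $E=E(u,t)$. If $NE\le1/32$, then $D(u,t)\le16\,(2+4\Phi(u,t))\,NE$.*

*Proof.* Define

$$M_a=\max_{u\le j\le t}\pi_j(a),\qquad M=\sum_aM_a,\qquad \ell_a=\sum_{j=u}^{t-1}|\pi_{j+1}(a)-\pi_j(a)| .$$

Fix actions $a,b$, write $z_j=\pi_j(a)\pi_j(b)$, and put

$$U_j(a,b)=z_j\max\{f_j(a),f_j(b)\}\cdot\frac{w_jz_j}{\Lambda_j(a,b)} .$$

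The first factor is at most $\min\{M_aM_b,e^Bz_j\}$, and the second is at most one. We claim that

$$\sum_{j=u}^{t-1}U_j(a,b)\le4NM_aM_b.\tag{9}$$

By (3) and (8), there are at most $e^B(\tau_t-\tau_u)$ indices. Those with $z_j\le e^{-2B}M_aM_b$ thus contribute at most $(\tau_t-\tau_u)M_aM_b$.

If other indices exist, let $j_0$ be the first, and put $X_j=\sum_{i=j_0}^jw_iz_i\le\Lambda_j(a,b)$. Then $X_{j_0}\ge e^{-3B}W_uM_aM_b$ and $X_{t-1}\le W_tM_aM_b$. Hence

$$\sum_{j=j_0}^{t-1}\frac{w_jz_j}{\Lambda_j(a,b)}\le1+\log\frac{X_{t-1}}{X_{j_0}}\le1+3B+\tau_t-\tau_u .$$

Adding the two contributions proves (9).

Next, $\pi_{j+1}(a)-\pi_j(a)=\sum_b\pi_j(a)\pi_j(b)(f_j(a)-f_j(b))$. The inequality $|e^x-e^y|\le\max\{e^x,e^y\}|x-y|$ bounds the absolute value of each summand by $\sqrt{J_j(a,b)U_j(a,b)}$. By Cauchy–Schwarz and (9), $\ell_a^2\le4NM_aM\sum_{j,b}J_j(a,b)$. Now (7) and (8) give

$$\sum_a\frac{\ell_a^2}{M_a}\le8NME .$$

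Since $M_a\le\pi_u(a)+\ell_a$, Cauchy–Schwarz also gives $M\le1+M\sqrt{8NE}\le1+M/2$. Thus $M\le2$ and $\sum_a\ell_a^2/M_a\le16NE$.

Finally, let $y=\pi_u(a)$ and $y'=\pi_t(a)$. The quantity $y\log(y/y')-y+y'$ is always at most $(y-y')^2/y'$. If $y>2y'$, it is also at most $y\Phi(u,t)\le4\Phi(u,t)(y-y')^2/y$. In either case it is at most

$$(2+4\Phi(u,t))\frac{(y-y')^2}{\max\{y,y'\}}\le(2+4\Phi(u,t))\frac{\ell_a^2}{M_a}.$$

The last step uses that $(z-z')^2/z$ increases in $z\ge z'$, and that $M_a-\min\{y,y'\}\le\ell_a$. Summing over $a$ finishes the proof. $\square$

**Lemma 8.** *Let $v<t$, and suppose that $D(u,t)\le1$ for all $v\le u<t$. Let $a$ attain $\Phi(v,t)$. Put $S_j(a)=\sum_{u=v}^jw_u\pi_u(a)$ and $p(u)=w_u\pi_u(a)/S_{t-1}(a)$ for $v\le u<t$. Then*

$$\Psi(v,t)\ge\log\frac{S_{t-1}(a)}{S_v(a)}+\frac12\mathbb E_p[\tau_{t-1}-\tau_u]-3B\ge-3B .$$

*Proof.* Lemma 3 gives

$$\log\pi_t(a)\ge\log S_{t-1}(a)+\mathbb E_p\log\frac{p(u)}{w_u}-K-1 .$$

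Comparison with an integral shows that $\sum_{u<t}w_u/\sqrt{W_uW_{t-1}}\le2$. The log-sum inequality against these weights gives

$$\mathbb E_p\log\frac{p(u)}{w_u}\ge-\log2-\tau_{t-1}+\frac12\mathbb E_p[\tau_{t-1}-\tau_u].$$

Also, $\log\pi_v(a)=\log S_v(a)-\log w_v\le\log S_v(a)-\tau_v+B$. Subtract this from the first display, and use $\tau_t\ge\tau_{t-1}$ and $K+1+\log2+B\le3B$. $\square$

**Proof of Lemma 4.** We use induction on $t-u$, the case $t=u$ being trivial. Write $N=N(u,t)$ and $E=E(u,t)$. The claim for $[u,t-1]$ and (8) give

$$\Phi(u,t)\le\tau_t-\tau_u+4B\le4N .$$

Lemma 7 then yields $D(u,t)\le16(2+16N)NE\le300N^2E\le1$. By induction, $D(j,t)\le1$ for $u<j<t$ as well. Lemma 8 now gives $\Psi(u,t)\ge-3B$. $\square$

**Proof of Lemma 5.** We first prove the following claim.

*If $[v,t']$ is quiet and $\tau_{t'}-\tau_v\ge n$, then $\Psi(v,j)\ge B$ for some $v<j\le t'$.*

Suppose not. Put $j_0=v$, and let $j_i$ be the first time with $\tau_{j_i}\ge\tau_{j_{i-1}}+16B$. Let $j_1,\dots,j_m$ be those of these times that are smaller than $t'$. By Lemma 4, we may apply Lemma 8 to each interval $[v,j_i+1]$. It gives an action $a_i$ and a distribution $p$ with

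$$S_{j_i}(a_i)\le e^{4B}S_v(a_i),\qquad \mathbb E_p[\tau_{j_i}-\tau_u]\le8B .$$

By Markov's inequality, $p$ puts mass at most $1/2$ on $u\le j_{i-1}$. Equivalently, $S_{j_i}(a_i)\ge2S_{j_{i-1}}(a_i)$.

Each sequence $S_j(a)$ is increasing, so one action can be selected at most $4B/\log2\le6B$ times. Therefore $m\le6kB$. Since single increments of $\tau$ are at most $B$, we get $\tau_{t'}-\tau_v\le17B(m+1)<n$. This contradiction proves the claim.

Now partition $[u,t]$ from left to right. At the current endpoint $v<t$, let $t'>v$ be the first time at which

$$\tau_{t'}-\tau_v\ge n,\qquad\text{or}\qquad E(v,t')>\frac1{1200n^2},\qquad\text{or}\qquad t'=t .$$

Then $N(v,t')\le2n$, and $[v,t'-1]$ is quiet. There are three cases.

1. If $E(v,t')>1/(1200n^2)$, take the piece $[v,t']$. By Lemma 4 and superadditivity, it has $\Psi\ge-4B$.
2. Otherwise $[v,t']$ is quiet. If $\tau_{t'}-\tau_v\ge n$, take the piece $[v,j]$ given by the claim. It has $\Psi\ge B$.
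3. In the remaining case $t'=t$. Take the quiet piece $[v,t]$, which has $\Psi\ge-3B$.

Across each piece, $\chi$ times the increment of $\tau$ is at most $B$. Case 1 occurs at most $1200n^2E(u,t)$ times, and case 3 at most once. Superadditivity gives

$$\Psi(u,t)\ge\chi(\tau_t-\tau_u)-5B\big(1+1200n^2E(u,t)\big),$$

which is the stated bound. $\square$

**Proof of Lemma 6.** Fix $a$. Our potential is the logarithm of the averaged probability

$$\bar\pi_t=W_t^{-1}\sum_{u\le t}w_u\pi_u(a)=(1-\eta_t)\bar\pi_{t-1}+\eta_t\pi_t(a).$$

Let $b_t=\bar q_t+q_t(a)$, which is non-decreasing and lies in $[0,2K]$. Define

$$\xi(u,t)=D(u,t)+q_t(a)-q_u(a),\qquad \mathcal E_t=\sum_{u<t}\frac{w_u}{W_{t-1}}\big(e^{\xi(u,t)}-1\big).$$

Apply (4), then $\bar q_u\le\bar q_t$, then Jensen's inequality:

$$\log\pi_t(a)\ge q_t(a)-\bar q_t-\log\mathbb E_p\frac{e^{\xi(u,t)}}{\pi_u(a)}=q_t(a)-\bar q_t+\log\bar\pi_{t-1}-\log(1+\mathcal E_t).$$

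Concavity gives $\log(\bar\pi_t/\bar\pi_{t-1})\ge\eta_t\log(\pi_t(a)/\bar\pi_{t-1})$. We also have $\log(\bar\pi_t/\bar\pi_{t-1})\ge\log(1-\eta_t)$. These two bounds and (8) yield

$$\eta_t\big(q_t(a)-\bar q_t\big)\le\log\frac{\bar\pi_t}{\bar\pi_{t-1}}+\min\big\{\eta_t\mathcal E_t,\ (K+1)(\tau_t-\tau_{t-1})\big\}.\tag{10}$$

The logarithms sum to at most $\log k$.

Put $c=10^{-8}n^{-3}$. Call $t$ *good* if $b_t-b_u\le c(\tau_t-\tau_u)$ for all $u<t$, and *bad* otherwise.

*Bad times.* Let $Y_t=\max_{u\le t}[b_t-b_u-c(\tau_t-\tau_u)]$. Then $Y_0=0$ and

$$Y_t=\big[Y_{t-1}+b_t-b_{t-1}-c(\tau_t-\tau_{t-1})\big]_+ .$$

A time is bad exactly when $Y_t>0$. So $Y_{t-1}-Y_t+b_t-b_{t-1}$ equals $c(\tau_t-\tau_{t-1})$ at bad times and is non-negative at good times. Summing gives $\sum_{t\text{ bad}}(\tau_t-\tau_{t-1})\le2K/c$. Over bad times, the minimum in (10) thus sums to at most $CKk^3B^7$.

*Good times.* Let $t$ be good and $u<t$, and write $\sigma=\tau_{t-1}-\tau_u$. We claim that

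$$e^{-\sigma}\big(e^{\xi(u,t)}-1\big)\le600(\sigma+2B)^2e^{-\chi\sigma/2}(b_t-b_u).\tag{11}$$

Let $z=300(\sigma+2B)^2(b_t-b_u)$. If $z\le1$, then $[u,t]$ is quiet and Lemma 4 gives $\xi(u,t)\le z$. Since $e^z-1\le2z$, (11) follows.

If $z>1$, goodness gives $300c(\sigma+2B)^3>1$, and hence $\sigma\ge60n$. It also gives $b_t-b_u\le2c\sigma$. By Lemma 5 and $\xi\le\Phi+K$,

$$\xi(u,t)\le(1-\chi)\sigma+7B+12000Bn^2c\,\sigma\le(1-\chi/2)\sigma .$$

Here we used $7B=14n\chi\le\chi\sigma/4$ and $12000Bn^2c\le\chi/4$. The left side of (11) is therefore at most $e^{-\chi\sigma/2}\le ze^{-\chi\sigma/2}$. This proves (11).

Put $\varepsilon=\chi/4=1/(880kB)$, so that $\varepsilon B\le1$. Then

$$(\sigma+2B)^2e^{-\varepsilon\sigma}\le C\varepsilon^{-2},\qquad e^{-\varepsilon\sigma}\le e\,(W_u/W_t)^\varepsilon,\qquad \frac{w_u}{W_{t-1}}=\eta_ue^{-\sigma}.$$

Insert these in (11), and expand $b_t-b_u$ into increments:

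$$\sum_{t\text{ good}}\eta_t\mathcal E_t\le\frac C{\varepsilon^2}\sum_{j=0}^{T-1}(b_{j+1}-b_j)\Big(\sum_{u\le j}w_uW_u^{\varepsilon-1}\Big)\Big(\sum_{t>j}w_tW_t^{-\varepsilon-1}\Big).$$

By comparison with integrals, the two inner sums are at most $W_j^\varepsilon/\varepsilon$ and $W_j^{-\varepsilon}/\varepsilon$. The total is at most $CK\varepsilon^{-4}\le CKk^4B^4$. Summing (10) completes the proof. $\square$

## A.4 Global Optimality

**Proof of Theorem 1.** Let $a^*(s)$ be a deterministic optimal policy with transition matrix $P^*$. The Bellman equation gives

$$V^*-V_t=(I-\gamma P^*)^{-1}(A_t+R_t)(\cdot,a^*(\cdot)).$$

The inverse is non-negative with row sums $H$. By Lemma 2, $0\le V^*-V^{\pi_T}\le V^*-V_T\le V^*-V_t$ for $t\le T$. This proves (5) and shows that it suffices to bound its right side.

The critic update gives

$$\sum_{t=1}^T\zeta_tR_t=\frac{c_3}{c_1}(Q_{T+1}-Q_1)\le\frac{c_3}{c_1}H .$$

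Now fix $(s,a)$ and set $Z_t=\sum_{u=1}^t(\eta_u-\zeta_u)$. The sequence $A_t(s,a)$ is a difference of two non-decreasing sequences in $[0,H]$. Summation by parts and Lemma 6 give

$$\sum_{t=1}^T\zeta_tA_t(s,a)\le\frac{\log k}\kappa+CHk^4B^7+3H\max_{t\le T}|Z_t|.\tag{12}$$

It remains to bound $Z_t$. The equation $d_t=(1-\gamma)\rho+\gamma P_{\pi_t}^Td_t$ implies

$$\|d_{t+1}-d_t\|_1\le H\max_{s'}\|\pi_{t+1}(\cdot|s')-\pi_t(\cdot|s')\|_1 .$$

Applying Lemma 1 and (8) at every state, we get

$$\sum_{t\ge1}\big(d_{t+1}(s)-d_t(s)\big)^2\le\kappa|\mathcal S|H^3.\tag{13}$$

Let $y_t=d_t(s)-\bar d_{t-1}$. Then $y_1=0$, $\;\bar d_t-\bar d_{t-1}=\zeta_ty_t$, and $y_{t+1}=d_{t+1}(s)-d_t(s)+(1-\zeta_t)y_t$. Convexity of the square and $\zeta_{t+1}\le\zeta_t$ give

$$\zeta_{t+1}y_{t+1}^2\le\big(d_{t+1}(s)-d_t(s)\big)^2+\zeta_ty_t^2-\zeta_t^2y_t^2 .$$

Summing shows that $\sum_t(\bar d_t-\bar d_{t-1})^2\le\kappa|\mathcal S|H^3$.

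Finally, $\eta_t-\zeta_t=(1-\zeta_t)(1-\bar d_{t-1}/\bar d_t)$. Since $0\le z-1-\log z\le(z-1)^2/z$ for $z>0$,

$$\Big|\eta_t-\zeta_t-(1-\zeta_t)\log\frac{\bar d_t}{\bar d_{t-1}}\Big|\le\frac{(\bar d_t-\bar d_{t-1})^2}{\mu^2}.$$

The weights $1-\zeta_t$ are monotone, so summation by parts bounds every partial sum of the logarithmic terms by $2\log(1/\mu)$ in absolute value. Thus

$$|Z_t|\le2\log(1/\mu)+\kappa|\mathcal S|H^3/\mu^2 .$$

The right side of (12) is therefore at most $\kappa^{-1}\log k+H\Gamma$. Substituting in (5) proves the theorem. $\square$

## A.5 The Exact Linear Rate

**Proof of Theorem 2.** The previous proof shows that $V_t\to V^*$ and $\sum_tR_t<\infty$. Hence $Q_t=r+\gamma PV_t-R_t\to Q^*$. Fix $(s,a)$ with gap $\Delta>0$, and put $m=\kappa\Delta$. Then $q_t(a)-\bar q_t\to-m$.

Let $p_t(u)\propto w_u\pi_u(a)$ on $0\le u\le t$, and let $y_t=1/p_t(t)\ge1$. With constant step sizes, $B$ does not depend on $T$. Lemma 5, (3) and (8) give a finite $C'$, independent of $u$ and $t$, such that

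$$p_t(u)\le\frac{w_u\pi_u(a)}{w_t\pi_t(a)}\le e^{B-\Psi(u,t)}\le C'\exp\big(-\chi e^{-B}(t-u)\big).\tag{14}$$

In particular, $y_t$ is bounded. Row $a$ of (2) reads

$$x_t(a)=\frac{q_t(a)-\bar q_t}{y_t}+\mathbb E_{u\sim p_t}\langle\pi_u,x_t\rangle .$$

By Lemma 1 and (8), $\|\pi_{t-j}-\pi_t\|_1\to0$ for each fixed $j$. Also $\|x_t\|_\infty\le K$ and $|\langle\pi_t,x_t\rangle|=D(t,t+1)\le I_t\to0$. By (14) and dominated convergence, the expectation tends to zero. So $x_t(a)=-m/y_t+o(1)$.

By (13), $w_t/w_{t+1}\to1-\zeta$. Consequently,

$$y_{t+1}=1+y_t\frac{w_t}{w_{t+1}}e^{-x_t(a)}=\varphi(y_t)+o(1),\qquad \varphi(y):=1+(1-\zeta)\,y\,e^{m/y}.$$

For all $y>0$ we have $\varphi(y)\ge1+(1-\zeta)em\ge1+m$, so eventually $y_t\ge m$. On $[m,\infty)$,

$$0\le\varphi'(y)=(1-\zeta)e^{m/y}(1-m/y)\le1-\zeta .$$

Thus $y_t$ converges to the fixed point $y_*$ of this contraction, and $x_t(a)\to-\nu$ with $\nu=m/y_*$. The fixed-point equation becomes $\nu=m(1-(1-\zeta)e^\nu)$. Its positive solution is unique, increases with $m$, and satisfies $(1-\zeta)e^\nu<1$.

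The performance difference identity

$$\mathbb E_\rho[V^*-V^{\pi_t}]=H\sum_{s,a}d_t(s)\pi_t(a|s)\Delta(s,a)$$

and $\mu\le d_t\le1$ now give the rate $\nu(\Delta_{\min})$.

To bound $1/\nu$, write $\nu/m=\zeta-(1-\zeta)(e^\nu-1)$. Since $(1-\zeta)\nu\le(1-\zeta)(e^\nu-1)\le\nu$,

$$\frac1{m\zeta}+\frac{1-\zeta}\zeta\le\frac1\nu\le\frac1{m\zeta}+\frac1\zeta,$$

and $m\zeta=\beta\Delta$. Lastly, (14) and $\pi_t(a)\to0$ give

$$\frac{[F_t]_{sa,sa}}{[F(\theta_t)]_{sa,sa}}=\zeta y_t\,\frac{\mathbb E_{u\sim p_t}[1-\pi_u(a)]}{1-\pi_t(a)}\to\zeta y_*=\frac{\beta\Delta}\nu .\qquad\square$$

## A.6 The Cost of a Large Ratio

**Proof of Proposition 1.** Take $\gamma=0.9$ and uniform $\rho$. At state $s_0$, action $a$ pays $0$ and leads to an absorbing state with reward $1$. Action $b$ pays $1$ and leads to an absorbing state with reward $0$. Then $V^*(s_0)-V^\pi(s_0)=8\pi(b|s_0)$, and $d_t(s_0)$ is constant.

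Let $z_t=\theta_t(s_0,a)-\theta_t(s_0,b)$. Since $Q_1=0$ and $Q_2=r$, we have $z_1=z_2=0$ and $z_3=-\beta$. The moving average of $\pi_t(a|s_0)\pi_t(b|s_0)$ is at least $(1-\zeta)^t/4\ge e^{-2\zeta t}/4$. With $Q_t\in[0,10]$, this gives

$$z_{t+1}-z_t\le40\beta\,e^{z_t+2\zeta t}.$$

While $3\le t\le\kappa/8$ and $z_t\le-\beta/2$, each increment is at most $40\beta e^{-\beta/4}$. These increments sum to at most $5\kappa\beta e^{-\beta/4}\le\beta/2$. By induction, $z_t\le-\beta/2$ throughout this range. Hence $\pi_t(b|s_0)\ge1/2$ for all $t\le\kappa/8$. $\square$

# B Analysis for Sampled Updates

We assume known rewards and a simulator that can draw a state from $d_\theta$ and a transition from any state-action pair. The actor sums over actions, as in expected policy gradients (Ciosek & Whiteson, 2018). The critic subtracts a confidence term so that it stays monotone.

---

**Algorithm 2** Sampled variant

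Set $\theta_1=0$ and $Q_1=0$. Let the block of $F_0$ at each state $s$ be $L(\pi_1(\cdot|s))/|\mathcal S|$. Put $\iota=|\mathcal S|+\log(2|\mathcal S|kT/\delta)$. For $t=1,\dots,T$:

1. Draw $s_t\sim d_t$. Perform the Fisher and actor updates of Algorithm 1, with $d_t(s)$ replaced by $\mathbf 1\{s=s_t\}$ in (1).
2. Draw one transition from the next state-action pair in a fixed cyclic order. Let $n_t(s,a)$ be the sample counts and $\hat P_t$ the empirical kernel, taken to be uniform where the count is zero.
3. With $e_t=H\sqrt{\iota/\max\{n_t,1\}}$, set $Q_{t+1}=Q_t+\alpha\big[r+\gamma\hat P_tV_t-e_t-Q_t\big]_+$.

---

**Proof of Theorem 3.** Take $T_0$ large enough that $\alpha\le1$ and $\zeta\le\mu/4$.

*Critic.* Apply Hoeffding's inequality with a union bound over pairs, counts and subsets of $\mathcal S$. With probability at least $1-\delta/2$,

$$|(\hat P_t-P)V|\le e_t\qquad\text{for all }t\le T\text{ and }V\in[0,H]^{\mathcal S}.$$

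On this event, $R_t\ge0$ and $0\le Q_t\le H$ imply $0\le Q_{t+1}-Q_t\le R_t$. The policy at $s_t$ makes a step of the form (2), and the other states do not move. So the proof of Lemma 2 applies, and (5) holds. We also have $Q_{t+1}-Q_t\ge\alpha(R_t-2e_t)$. For every pair, this gives

$$\zeta\sum_{t=1}^TR_t\le\frac{c_3}{c_1}H+2\zeta\sum_{t=1}^Te_t=O(\sqrt\iota).$$

*State frequencies.* Fix $s$. Put $w_0=1/|\mathcal S|$, $\;w_t=\zeta(1-\zeta)^{-t}\mathbf 1\{s_t=s\}$ and $\bar d_t=(1-\zeta)^tW_t\le1$. Since $\bar d_0\ge\mu$,

$$\bar d_t\ge\mu+\sum_{u=1}^t\zeta(1-\zeta)^{t-u}\big(\mathbf 1\{s_u=s\}-d_u(s)\big).$$

The summands are martingale differences whose squared ranges add up to at most $\zeta$. By the Azuma–Hoeffding inequality, $\bar d_t\ge\mu/2$ for all states and all $t\le T$, except with probability $|\mathcal S|Te^{-\mu^2/(2\zeta)}$. This is at most $\delta/2$ when $T_0$ is large enough.

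*Actor and Fisher estimate.* Work on both events. Then $\eta_t=\zeta\mathbf 1\{s_t=s\}/\bar d_t\le2\zeta/\mu\le1/2$, and $\eta_t\ge\zeta$ at each visit to $s$. The subsequence of visits satisfies (2) and (3) with $K=\kappa H$ and $B=2+\kappa H+\log(1/\zeta)$. Lemma 6 holds for every such sequence, so (12) remains valid.

To bound $Z_t$, take logarithms in

$$\prod_{u=1}^t(1-\eta_u)=(1-\zeta)^t\,\bar d_0/\bar d_t .$$

Since $0\le-\log(1-z)-z\le z^2$ on $[0,1/2]$,

$$|Z_t|\le\log(2/\mu)+T(2\zeta/\mu)^2+T\zeta^2=O(1).$$

The right side of (5) is therefore $O(\log^7T+\sqrt\iota)$. Dividing by $\zeta T=c_3\sqrt T$ and using $V_T\le V^{\pi_T}$ proves the theorem. $\square$
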